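\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\textbf{Moment Inequalities of Every Real Order\\ for Suprema of Gaussian Processes over Convex Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let \((X_t)_{t\in T},(Y_t)_{t\in T}\) be centered Gaussian processes, the first having smaller increments than the second. The moments of order \(m\ge1\) of their ranges are known to be ordered. This paper treats every real order, including the negative ones that describe small ball probabilities, when the variables \(X_t\) form a convex set. If that set is symmetric about the origin, then \(\|\sup_t|X_t|\|_m\le\kappa\|\sup_t|Y_t|\|_m\) for all \(m\in\R\), and the best \(\kappa\) is exactly the optimal constant of the Bourgain--Milman inequality. It lies in \([\pi/2,2]\), and equals \(\pi/2\) if and only if the symmetric Mahler conjecture holds. For zonoids the best constant is \(\pi/2\). Stochastic domination up to an absolute factor follows for convex sets, with no condition on the variances. The main step is a sharp dimension-free estimate of the Laplace transform of a Gaussian seminorm in terms of intrinsic volumes.
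\end{abstract}

\section{Introduction}

Comparison theorems transfer information about the supremum of one Gaussian process to another. Throughout, processes are centered, almost surely bounded, and indexed by a countable set \(T\); larger index sets are handled by passing to a subfamily that is dense in \(L^2\). The basic hypothesis is
\begin{equation}\label{inc}\tag{Inc}
\E[(X_t-X_s)^2]\le\E[(Y_t-Y_s)^2]\qquad(s,t\in T).
\end{equation}
Under (\ref{inc}), the Sudakov--Fernique inequality orders the expected suprema. If in addition the variances of \(X_t\) and \(Y_t\) agree, Slepian's inequality orders the distribution functions (see chapter 3 of Ledoux and Talagrand~\cite{lt}).

To discuss moments, put
\[R_X=\frac12\sup_{s,t\in T}(X_t-X_s),\qquad \|R\|_m=(\E[R^m])^{1/m},\qquad\|R\|_0=\exp(\E[\log R]),\]
where \(\|R\|_m=0\) if \(m<0\) and \(\E[R^m]=\infty\). One has \(R_X\le\sup_t|X_t|\), with equality when the family \(\{X_t\}\) is symmetric about the origin. Fernique (theorem 3.15 in~\cite{lt}) proved that (\ref{inc}) implies
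\begin{equation}\label{fer}\tag{Fer}
\E[F(R_X)]\le\E[F(R_Y)]\qquad(F\ge0\text{ convex and nondecreasing}).
\end{equation}
Diaconu~\cite{diaconu} sought higher-moment versions of the Sudakov--Fernique inequality, and showed by interpolation that
\begin{equation}\label{dia}\tag{Dia}
\|\max_t|X_t|\|_m\le\|\max_t|Y_t|\|_m\qquad(m\ge1)
\end{equation}
for finite \(T\), provided \(\E[(X_t\pm X_s)^2]\le\E[(Y_t\pm Y_s)^2]\) for both signs. This condition is (\ref{inc}) for the families \((\pm X_t),(\pm Y_t)\), so (\ref{dia}) can also be read as a case of (\ref{fer}).

Moments of order \(m\ge1\) describe typical and large values. Small ball probabilities are encoded in the negative moments, and for these (\ref{inc}) alone is not enough. For instance, with independent standard normal \(g_1,g_2\), the vectors \(X=(0,g_1,g_2)\) and \(Y=(0,g_1,-g_1)\) satisfy (\ref{inc}), yet \(\|R_Y\|_{-1}=0<\|R_X\|_{-1}\).

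Convexity restores a link with the metric, as was discovered by Kuelbs and Li~\cite{kl}. The result closest to this paper is due to Mourtada (corollary 1.5 in~\cite{mou26}): for canonical processes on convex bodies, (\ref{inc}) implies
\begin{equation}\label{mou}\tag{Mou}
\Pp(R_Y\le u)\le\Pp(R_X\le cu)^{1/c}\qquad(u>0),
\end{equation}
with a universal constant \(c\ge1\). Because of the exponent \(1/c\), this inequality does not by itself give stochastic domination, or compare moments of the same negative order. The same paper connects small ball probabilities with intrinsic volumes and with the Wills functional
\[W(X)=\E\Big[\exp\sup_{t\in T}\Big(X_t-\frac12\E[X_t^2]\Big)\Big],\]
whose key property is the following.

\begin{lemma}[Mourtada~\cite{mou25}]\label{wills}
If (\ref{inc}) holds, then \(W(X)\le W(Y)\). In particular, \(W\) depends only on the increments.
\end{lemma}

This paper compares moments of all real orders and identifies the best constant. Some notation is needed to name it. For a convex body \(L\subset\R^n\), that is, a compact convex set with nonempty interior, let
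\[h_L(x)=\max_{y\in L}\langle x,y\rangle,\qquad L_s=\frac{L-L}{2},\qquad L_s^\circ=\{x:h_{L_s}(x)\le1\}.\]
Call a nonempty class \(\cC\) of convex bodies, of arbitrary dimensions \(n\ge1\), \emph{admissible} if it is closed under Cartesian products and surjective affine maps. Set
\begin{equation}\label{kappa}
\kappa(L)=\frac{2\pi}{\big(n!\,\vol(L)\vol(L_s^\circ)\big)^{1/n}},\qquad\kappa(\cC)=\sup_{L\in\cC}\kappa(L).
\end{equation}
Every admissible class contains all parallelepipeds, so \(\kappa(\cC)\ge\pi/2\). For centrally symmetric bodies, the finiteness of this supremum is the Bourgain--Milman inequality~\cite{bm}. The main examples are the zonoids \(\mathcal Z\), the centrally symmetric bodies \(\mathcal S\), and all convex bodies \(\mathcal K\). They satisfy
\begin{equation}\label{values}
\kappa(\mathcal Z)=\frac\pi2,\qquad\frac\pi2\le\kappa(\mathcal S)\le2,\qquad\pi\le\kappa(\mathcal K)\le2\kappa(\mathcal S).
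\end{equation}
Indeed, \(n!\vol(L)\vol(L_s^\circ)\) is at least \(4^n\) on \(\mathcal Z\) (Reisner~\cite{reisner}), is at least \(\pi^n\) on \(\mathcal S\) (Kuperberg~\cite{kuperberg}), and equals \(2^n(n+1)\) for a simplex. Also, \(\vol(L_s)\le2^n\vol(L)\) on \(\mathcal K\) (Rogers and Shephard~\cite{rs}). The symmetric Mahler conjecture is precisely the statement \(\kappa(\mathcal S)=\pi/2\), and it implies \(\kappa(\mathcal K)=\pi\).\footnote{I recall a proof of this conjecture being announced in a 2026 OpenAI preprint. I have not checked it, and nothing here depends on it.}

Say that \(X\) is \emph{of class} \(\cC\) if the \(L^2\)-closure of \(\{X_t:t\in T\}\) is the closure of an increasing sequence of isometric copies of members of \(\cC\). For a family with more than one element, being of class \(\mathcal K\) just means that this closure is convex, and being of class \(\mathcal S\) means that it is convex and centrally symmetric.

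\begin{theorem}\label{main}
Let \(\cC\) be admissible and \(\kappa=\kappa(\cC)\). Suppose \(X\) is of class \(\cC\), and \(Y\) is any centered Gaussian process satisfying (\ref{inc}). Then
\begin{equation}\label{laplace}
\E[e^{-\lambda R_X}]\ge\E[e^{-\kappa\lambda R_Y}]\qquad(\lambda>0),
\end{equation}
\begin{equation}\label{moments}
\|R_X\|_m\le\kappa\|R_Y\|_m\qquad(m\in\R).
\end{equation}
No constant smaller than \(\kappa\) makes (\ref{moments}) valid for all such \(X,Y\) and all \(m\). For a given \(m\), the constant \(1\) is valid for all such \(X,Y\) if and only if \(m\ge1\).
\end{theorem}

The examples behind the last assertion also show that (\ref{dia}) fails for every \(m<1\). Thus no argument that fixes the sign of an interpolation derivative can handle these moments directly. The proof interpolates \(W\) instead, and shows that \(1/W\) determines the Laplace transform up to a dilation.

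\begin{theorem}\label{sandwich}
Every centered Gaussian process \(Y\) satisfies
\begin{equation}\label{upper}
\E[e^{-R_Y}]\le\frac1{W(Y)}.
\end{equation}
If \(\cC\) is admissible, \(\kappa=\kappa(\cC)\), and \(X\) is of class \(\cC\), then
\begin{equation}\label{lower}
\E[e^{-R_X}]\ge\frac1{W(\kappa X)},
\end{equation}
and no smaller constant works for the whole class.
\end{theorem}

Inequality (\ref{upper}) is a direct application of the functional Santal\'o inequality. Applying a reverse Santal\'o inequality in the same way would lose a factor exponential in the dimension, which (\ref{lower}) avoids. The starting point for (\ref{lower}) is to apply (\ref{kappa}) to random projections, a device used for negative moments by Paouris, Pivovarov and Valettas~\cite{ppv}, among others. Here it is applied to high Cartesian powers of the index set, and the B-theorem selects the dimension of the projection. The use of the B-theorem in small ball problems goes back to Lata\l a and Oleszkiewicz~\cite{lo05} and Klartag and Vershynin~\cite{kv}. Optimality rests on a separate geometric fact: any convex body can be mapped, without decreasing distances, into a round cylinder whose volume is only polynomially larger.

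Section~\ref{sect} begins with a corollary on distribution functions. Theorems~\ref{sandwich} and~\ref{main} are proved in subsections~\ref{sub1} and~\ref{sub2}. Subsection~\ref{sub3} contains a proof of Lemma~\ref{wills} and two geometric constructions.

\section{Comparison via the Wills Functional}\label{sect}

Below, \(g\) is a standard Gaussian vector of the appropriate dimension and \(\gamma\) is its law. Further, \(\sigma\) is the uniform probability measure on the unit sphere, and \(\omega_k\) is the volume of the Euclidean unit ball \(B^k\). For a compact convex \(L\subset\R^n\), the process \((\langle g,x\rangle)_{x\in L}\) has half-range \(h_{L_s}(g)\). Completing the square shows that its Wills functional is
\begin{equation}\label{wint}
W(L)=(2\pi)^{-n/2}\int_{\R^n}e^{-\dist(x,L)^2/2}\,dx.
\end{equation}

Besides (\ref{fer}) and the Pr\'ekopa--Leindler inequality, four published results are used.
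\begin{itemize}
\item[(San)] If \(\varphi:\R^n\to\R\) is even and convex, \(\int e^{-\varphi}<\infty\), and \(\varphi^*\) is its Legendre transform, then \(\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^n\) (Ball; see~\cite{akm}).
\item[(Tsi)] If \(L\subset\R^n\) is a convex body and \(G_k\) is a \(k\times n\) matrix of independent standard normal variables, then \(W(L)=1+\sum_{k=1}^n\E[\vol(G_kL)]/(k!\,\omega_k)\). The \(k\)-th term is the \(k\)-th intrinsic volume of \(L/\sqrt{2\pi}\) (Tsirelson~\cite{tsirelson}; see also~\cite{vitale}).
\item[(B)] If \(A=-A\) is a convex body, then \(s\mapsto\gamma(e^sA)\) is log-concave on \(\R\) (Cordero-Erausquin, Fradelizi and Maurey~\cite{cfm}).
\item[(S)] Let \(\theta(b)=\Pp(|g_1|\le b)\). If \(A=-A\) is closed and convex with \(\gamma(A)\ge\theta(b)\), then \(\gamma(tA)\ge\theta(tb)\) for \(t\ge1\) (Lata\l a and Oleszkiewicz~\cite{lo99}).
\end{itemize}

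The following consequence removes the exponent from (\ref{mou}). Its second part is a form of Slepian's inequality for convex sets that needs no assumption on the variances.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, let \(\Psi(u)=\inf_{\lambda>0}e^{\lambda u}/W(\lambda X)\). Then for \(u>0\) and \(v>\kappa u\),
\begin{equation}\label{cdf}
\Pp(R_Y\le u)\le\Psi(u)\le\frac{v}{v-\kappa u}\,\Pp(R_X\le v).
\end{equation}
Moreover,
\begin{equation}\label{dom}
\Pp(R_X>5\kappa u)\le\Pp(R_Y>u)\qquad(u>0).
\end{equation}
\end{corollary}

\begin{proof}
Markov's inequality, (\ref{upper}) and Lemma~\ref{wills} give
\[\Pp(R_Y\le u)\le e^{\lambda u}\,\E[e^{-\lambda R_Y}]\le\frac{e^{\lambda u}}{W(\lambda X)},\]
which is the first half of (\ref{cdf}).

For the second half, let \(\xi\le R_X\) be the half-range of \(X\) over a finite subset of \(T\). The function \(F(x)=\Pp(\xi\le x)\) is positive and nondecreasing on \((0,\infty)\), and it is log-concave by Pr\'ekopa--Leindler. Hence there is \(a\ge0\) with \(F(x)\le F(v)e^{a(x-v)}\) for all \(x>0\). If \(a=0\), then \(F(v)=1\ge\Psi(u)\), since \(W\ge1\). Otherwise take \(\lambda=av/(\kappa u)>a\). By (\ref{lower}) applied to \(\lambda X\),
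\[e^{-av}\Psi(u)\le\frac1{W(\kappa\lambda X)}\le\E[e^{-\lambda\xi}]=\int_0^\infty\lambda e^{-\lambda x}F(x)\,dx\le e^{-av}F(v)\frac{\lambda}{\lambda-a}.\]
Here \(\lambda/(\lambda-a)=v/(v-\kappa u)\). Letting the finite subset increase to \(T\) proves (\ref{cdf}).

By the same passage to the limit, (S) applies to the distribution functions of \(R_X\) and \(R_Y\). Write \(\Pp(R_Y\le u)=\theta(b)\) with \(b\in[0,\infty]\). If \(b\le1\), then (\ref{cdf}) and the concavity of \(\theta\) yield
\[\Pp(R_X\le2\kappa u)\ge\frac{\theta(b)}2\ge\frac{b\,\theta(1)}2\ge0.34\,b\ge\sqrt{\frac2\pi}\cdot\frac{2b}5\ge\theta\Big(\frac{2b}5\Big),\]
and (S) with \(t=5/2\) gives (\ref{dom}).

If \(1<b<\infty\), then (S) gives, for \(t\ge1\),
\[\Pp(R_Y>tu)\le1-\theta(tb)\le e^{-(t-1)b^2}(1-\theta(b)).\]
Integrating in \(t\) shows that \(\E[(R_Y-u)_+]\le u\,\Pp(R_Y>u)\), which is also trivially true when \(b=\infty\). By (\ref{fer}),
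\[\Pp(R_X>2u)\le\frac{\E[(R_X-u)_+]}u\le\Pp(R_Y>u),\]
and (\ref{dom}) follows because \(5\kappa\ge2\).
\end{proof}

\begin{remark}
Every Gaussian seminorm is the supremum of a process indexed by a symmetric convex set. So (\ref{cdf}) with \(Y=X\) determines its small ball probabilities from the intrinsic volumes of that set, up to a dilation by \((1+\epsilon)\kappa(\mathcal S)\) and a factor \(1+1/\epsilon\). The threshold \(\kappa\) in (\ref{cdf}) is optimal, as shown in subsection~\ref{sub2}. The factor \(5\) in (\ref{dom}) is not claimed to be optimal, and the best constant in (\ref{moments}) for a single fixed \(m<1\) is not determined here.
\end{remark}

\subsection{Proof of Theorem~\ref{sandwich}}\label{sub1}

By monotone and bounded convergence, it is enough to prove (\ref{upper}) for finite \(T\).

For (\ref{lower}), it is enough to show that
\begin{equation}\label{body}
W(\kappa L)\,\E[e^{-h_{L_s}(g)}]\ge1\qquad(L\in\cC).
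\end{equation}
To see this, let \(P_1\subset P_2\subset\dots\) be the sets in the definition of class \(\cC\), with \(P_j\) isometric to \(L_j\in\cC\). The half-range over \(P_j\) has the law of \(h_{(L_j)_s}(g)\). Each element of \(P_j\) is an almost sure and \(L^2\) limit of variables \(X_t\), and each \(X_t\) is such a limit of elements of \(\bigcup_jP_j\). Therefore \(W(\kappa L_j)\le W(\kappa X)\), and the half-ranges over \(P_j\) increase almost surely to \(R_X\). So (\ref{body}) implies (\ref{lower}).

Part I proves (\ref{upper}), and Parts II and III prove (\ref{body}). Optimality is established in subsection~\ref{sub2}.

\subsection*{Part I}

Write \(Y_t=\langle g,y_t\rangle\) with \(y_t\in\R^n\), and let \(K\) be the convex hull of the points \(y_t\). Then \(W(Y)\le W(K)\) and \(R_Y=h_{K_s}(g)\). Since
\[\dist\Big(\frac{x+y}2,K_s\Big)^2\le\frac{\dist(x,K)^2+\dist(y,-K)^2}2,\]
the Pr\'ekopa--Leindler inequality and (\ref{wint}) give \(W(K_s)\ge\sqrt{W(K)W(-K)}=W(K)\).

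The function \(\varphi(x)=\dist(x,K_s)^2/2\) is even and convex, and
\[\varphi^*(y)=\sup_{z\in K_s}\sup_{x\in\R^n}\Big(\langle x,y\rangle-\frac{|x-z|^2}2\Big)=h_{K_s}(y)+\frac{|y|^2}2.\]
For this function (San) reads \(W(K_s)\,\E[e^{-h_{K_s}(g)}]\le1\), and (\ref{upper}) follows.

\subsection*{Part II}

The claim of this part is that for every \(M\in\cC\) of dimension \(d\), and every integer \(1\le k\le d\),
\begin{equation}\label{proj}
k!\,W(\kappa M)\,\E[h_{M_s}(g)^{-k}]\ge1.
\end{equation}
Let \(G\) be a \(k\times d\) standard Gaussian matrix. It is almost surely surjective, so \(GM\in\cC\). The body \((GM)_s=GM_s\) has support function \(z\mapsto h_{M_s}(G^Tz)\), and \(G^Tz\) is distributed as \(g\) when \(|z|=1\). Polar coordinates therefore give
\[\E[\vol((GM_s)^\circ)]=\omega_k\int_{S^{k-1}}\E[h_{M_s}(G^Tz)^{-k}]\,d\sigma(z)=\omega_k\,\E[h_{M_s}(g)^{-k}].\]
By (\ref{kappa}) and the Cauchy--Schwarz inequality,
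\[\E[\vol(GM)]\cdot\E[\vol((GM_s)^\circ)]\ge\frac{(2\pi/\kappa)^k}{k!}.\]
Keeping only the \(k\)-th term in (Tsi) gives \(W(\kappa M)\ge\kappa^k\,\E[\vol(GM)]/(k!\,\omega_k)\). Combining these three facts,
\[k!\,W(\kappa M)\,\E[h_{M_s}(g)^{-k}]\ge\frac{(2\pi)^k}{k!\,\omega_k^2}.\]
Finally, \(\omega_k=\pi^{k/2}/\Gamma(1+k/2)\) and the duplication formula show that
\[\frac{k!\,\omega_k^2}{(2\pi)^k}=\frac{\Gamma((k+1)/2)}{\sqrt\pi\,\Gamma(1+k/2)}=\frac1\pi\int_0^\pi\sin^kx\,dx\le1,\]
which proves (\ref{proj}).

\subsection*{Part III}

Fix \(L\in\cC\) of dimension \(n\), and let \(\Lambda(\lambda)=\E[e^{-\lambda h_{L_s}(g)}]\in(0,1)\) for \(\lambda>0\). One has
\[\Lambda(e^s)=\int_0^\infty e^{-r}\gamma(re^{-s}L_s^\circ)\,dr=\int_\R e^{y-e^y}\gamma(e^{y-s}L_s^\circ)\,dy.\]
By (B), the last integrand is log-concave in \((y,s)\). Hence \(s\mapsto\log\Lambda(e^s)\) is concave and lies below its tangent at \(0\):
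\begin{equation}\label{tangent}
\Lambda(\lambda)\le\Lambda(1)\lambda^{-p}\quad(\lambda>0),\qquad p=-\frac{\Lambda'(1)}{\Lambda(1)}>0.
\end{equation}

For an integer \(k\ge2\), set \(N=\lceil(k+1)/p\rceil\) and \(M=L^N\in\cC\). The variable \(h_{M_s}(g)\) is a sum of \(N\) independent copies of \(h_{L_s}(g)\), so
\[k!\,\E[h_{M_s}(g)^{-k}]=k\int_0^\infty\lambda^{k-1}\Lambda(\lambda)^N\,d\lambda.\]
Bound \(\Lambda^N\) by \(\Lambda^{(k-1)/p}\) on \((0,1]\) and by \(\Lambda^{(k+1)/p}\) on \((1,\infty)\). Then (\ref{tangent}) yields
\[k!\,\E[h_{M_s}(g)^{-k}]\le k\Big(\Lambda(1)^{(k-1)/p}\int_0^1d\lambda+\Lambda(1)^{(k+1)/p}\int_1^\infty\frac{d\lambda}{\lambda^2}\Big)\le2k\,\Lambda(1)^{(k-1)/p}.\]
In particular this moment is finite. That forces \(k<nN\), because \(h_{M_s}(g)\) is at most a constant multiple of \(|g|\). So (\ref{proj}) applies to \(M\). Since \(W(\kappa M)=W(\kappa L)^N\) by (\ref{wint}),
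\[1\le2k\,\Lambda(1)^{(k-1)/p}\,W(\kappa L)^N.\]
Raise this to the power \(p/k\) and let \(k\to\infty\). As \(Np/k\to1\), the limit is \(1\le\Lambda(1)W(\kappa L)\), which is (\ref{body}).

\subsection{Proof of Theorem~\ref{main}}\label{sub2}

\subsection*{Part I}

Theorem~\ref{sandwich} and Lemma~\ref{wills} give
\[\E[e^{-\lambda R_X}]\ge\frac1{W(\kappa\lambda X)}\ge\frac1{W(\kappa\lambda Y)}\ge\E[e^{-\kappa\lambda R_Y}],\]
which is (\ref{laplace}). For \(m<0\) and \(0<m<1\), inequality (\ref{moments}) follows from Tonelli's theorem and the respective identities
\[x^m=\frac1{\Gamma(-m)}\int_0^\infty e^{-\lambda x}\frac{d\lambda}{\lambda^{m+1}},\qquad x^m=\frac m{\Gamma(1-m)}\int_0^\infty(1-e^{-\lambda x})\frac{d\lambda}{\lambda^{m+1}}.\]
The case \(m=0\) is obtained by letting \(m\downarrow0\). For \(m\ge1\), (\ref{fer}) gives (\ref{moments}) with constant \(1\).

\subsection*{Part II}

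Call a map \(\psi\) an \emph{expansion} if \(|\psi(x)-\psi(y)|\ge|x-y|\) for all \(x,y\). Suppose \(\psi\) is an expansion of \(L\in\cC\) into a convex body \(K=-K\). Let \(T\) be a countable dense subset of \(L\), and put \(X_t=\langle g,t\rangle\) and \(Y_t=\langle g,\psi(t)\rangle\). These processes satisfy the hypotheses of the theorem, and
\begin{equation}\label{pair}
R_X=h_{L_s}(g),\qquad R_Y\le\sup_t|Y_t|\le h_K(g).
\end{equation}

Let \(0<c<\kappa\), and choose \(L_0\in\cC\) with \(\kappa(L_0)>c\). Let \(L\) be a Cartesian power of \(L_0\), of dimension \(n\ge2\). Both \(\vol(L)\) and \(n!\vol(L_s^\circ)=\int e^{-h_{L_s}}\) are multiplicative under products, so \(\kappa(L)=\kappa(L_0)\).

Lemma~\ref{cylinder} provides an expansion of \(L\) into a cylinder \(K=[-\ell,\ell]\times\delta B^{n-1}\) with \(\vol(K)\le12n^3\vol(L)\). The polar of \(K\) is a double cone, and \(\vol(K)\vol(K^\circ)=4\omega_{n-1}^2/n\). Hence
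\[\frac{\vol(K^\circ)}{\vol(L_s^\circ)}\ge\frac{\omega_{n-1}^2}{3n^4\vol(L)\vol(L_s^\circ)}=\beta_n\,\kappa(L_0)^n,\qquad\beta_n=\frac{n!\,\omega_{n-1}^2}{3n^4(2\pi)^n}.\]
Stirling's formula gives \(\beta_n^{1/n}\to1\). Therefore, along the powers of \(L_0\),
\begin{equation}\label{ratio}
\frac{c^n\vol(L_s^\circ)}{\vol(K^\circ)}\longrightarrow0.
\end{equation}

For \(-n<m<0\), the radial part of \(g\) has a finite moment of order \(m\) and cancels in the ratio below. So, as \(m\downarrow-n\),
\[\frac{\|h_{L_s}(g)\|_m}{\|h_K(g)\|_m}=\left(\frac{\int h_{L_s}^m\,d\sigma}{\int h_K^m\,d\sigma}\right)^{1/m}\longrightarrow\left(\frac{\vol(K^\circ)}{\vol(L_s^\circ)}\right)^{1/n}.\]
By (\ref{ratio}), this limit exceeds \(c\) when \(n\) is large. In view of (\ref{pair}), inequality (\ref{moments}) fails with constant \(c\) for some \(m<0\), even with \(\sup_t|Y_t|\) in place of \(R_Y\).

By the argument of Part I, neither (\ref{laplace}) nor (\ref{lower}) can then hold with \(c\). This completes the proof of Theorem~\ref{sandwich}. Moreover, the quotient in (\ref{ratio}) is the limit of \(\gamma(cuL_s^\circ)/\gamma(uK^\circ)\) as \(u\downarrow0\). Thus no bound \(\Pp(R_Y\le u)\le C\,\Pp(R_X\le cu)\) holds uniformly over the class, as claimed in the remark.

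\subsection*{Part III}

It remains to rule out the constant \(1\) for each \(m<1\). If \(-2<m<1\), take \(L,K\) from Lemma~\ref{planar}. The radial part of \(g\) again cancels, so \(\|h_L(g)\|_m>\|h_K(g)\|_m\). The parallelogram \(L\) belongs to \(\cC\), and (\ref{pair}) gives the required processes.

If \(m\le-2\), apply Lemma~\ref{planar} with exponent \(-2\). Its conclusion says that \(\vol(L^\circ)<\vol(K^\circ)\). Hence there are \(q<1\) and \(u_0>0\) with
\[\Pp(h_L(g)\le u)\le q\,\Pp(h_K(g)\le u)\qquad(u\le u_0).\]
Fix \(n>-m\), replace \(L,K\) by their products with \([-\eta,\eta]^n\), and extend \(\psi\) by the identity on the new factor. The resulting support functions \(\xi,\zeta\) are obtained from \(h_L(g),h_K(g)\) by adding the same independent nonnegative variable. So \(\Pp(\xi\le u)\le q\,\Pp(\zeta\le u)\) for \(u\le u_0\), and
\[\E[\xi^m]=|m|\int_0^\infty u^{m-1}\Pp(\xi\le u)\,du\le q\,\E[\zeta^m]+u_0^m.\]
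The moment \(\E[\zeta^m]\) is finite, and it increases to \(\E[h_K(g)^m]=\infty\) as \(\eta\downarrow0\). For small \(\eta\), therefore, \(\E[\xi^m]<\E[\zeta^m]\), that is, \(\|\xi\|_m>\|\zeta\|_m\). This proves Theorem~\ref{main}.

In both cases \(\psi\) is odd and its domain is a parallelepiped. Restricting the two processes to the vertices gives finite vectors that satisfy the hypothesis of (\ref{dia}) and violate its conclusion at the given \(m<1\).

\subsection{Auxiliary Lemmas}\label{sub3}

For completeness, this subsection starts with a proof of Mourtada's lemma. It then constructs the two expansions used above.

\begin{proof}[Proof of Lemma~\ref{wills}]
By monotone convergence, assume \(T\) is finite. Take \(X,Y\) independent, with covariance matrices \(\Sigma^X,\Sigma^Y\), and let \(D=\Sigma^X-\Sigma^Y\). For \(p\ge1\), put \(f(x)=(\sum_ie^{px_i})^{1/p}\). Then \(\partial_{ij}f\le0\) for \(i\ne j\). Adding \(c\) to every coordinate multiplies \(f\) by \(e^c\), so \(\sum_j\partial_{ij}f=\partial_if\). Set
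\[Z_i(u)=\sqrt u\,X_i+\sqrt{1-u}\,Y_i-\frac{u\Sigma^X_{ii}+(1-u)\Sigma^Y_{ii}}2.\]
For \(0<u<1\), Gaussian integration by parts gives
\begin{align*}
\frac d{du}\E[f(Z(u))]&=\frac12\sum_{i,j}D_{ij}\E[\partial_{ij}f(Z(u))]-\frac12\sum_iD_{ii}\E[\partial_if(Z(u))]\\
&=\frac14\sum_{i\ne j}(2D_{ij}-D_{ii}-D_{jj})\,\E[\partial_{ij}f(Z(u))].
\end{align*}
By (\ref{inc}), the coefficients in the last sum are nonnegative, so \(\E[f(Z(1))]\le\E[f(Z(0))]\). Let \(p\to\infty\).
\end{proof}

\begin{lemma}\label{cylinder}
For every convex body \(L\subset\R^n\), \(n\ge2\), there are \(\ell,\delta>0\) and an expansion of \(L\) into \(K=[-\ell,\ell]\times\delta B^{n-1}\) such that \(\vol(K)\le12n^3\vol(L)\).
\end{lemma}

\begin{proof}
Let \(D\) be the diameter of \(L\), and let \(d=n-1\). After a rigid motion, a diameter is parallel to the first axis and \(0\le x_1\le D\) on \(L\). Let \(P\subset\R^d\) be the projection of \(L\) onto the other coordinates. The length of the chord of \(L\) above a point of \(P\) is a nonnegative concave function with maximum \(D\). Comparison with a cone gives
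\begin{equation}\label{cone}
D\vol(P)\le n\vol(L).
\end{equation}

Next, \(P\) is covered economically by equal balls, following Rogers~\cite{rogers}. Choose \(\delta\) so small that \(P'=P+\delta B^d\) has \(\vol(P')\le2\vol(P)\). Put
\[\rho=\frac\delta n,\qquad q=\frac{\omega_d(\delta-\rho)^d}{\vol(P')}\le1.\]
Let \(S\) be a maximal \(\rho\)-separated subset of \(P\). The balls of radius \(\rho/2\) around its points have disjoint interiors and lie in \(P'\), so \(|S|\le(2n)^d/q\).

Pick \(\lceil d\log(2n)/q\rceil\) independent uniform points of \(P'\). A given point of \(S\) is farther than \(\delta-\rho\) from all of them with probability at most \((2n)^{-d}\). For some outcome, at most \(1/q\) points of \(S\) are missed in this way. Adding these to the random points gives \(z_1,\dots,z_N\), with \(N\le(d\log(2n)+2)/q\le n^2/q\), such that the balls of radius \(\delta\) around them cover \(P\). Since \((1-1/n)^{-d}\le e\),
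\begin{equation}\label{cover}
N\omega_d\delta^d\le en^2\vol(P')\le6n^2\vol(P).
\end{equation}

The columns of \(L\) above these balls are now placed one after another. For \(x=(x_1,x')\in L\), let \(j\) be the first index with \(|x'-z_j|\le\delta\), and define
\[\psi(x)=\big(x_1+2D(j-1)-ND,\;x'-z_j\big).\]
Two points with the same index keep their distance. Two points with different indices have images at distance at least \(D\). Hence \(\psi\) is an expansion into \(K\), with \(\ell=ND\). By (\ref{cover}) and (\ref{cone}),
\[\vol(K)=2ND\,\omega_d\delta^d\le12n^2D\vol(P)\le12n^3\vol(L).\qedhere\]
\end{proof}

\begin{lemma}\label{planar}
Let \(m<1\), and put \(\phi(x)=x^m/m\), or \(\phi(x)=\log x\) if \(m=0\). There are a parallelogram \(L=-L\) and a hexagon \(K=-K\) in \(\R^2\), and an odd expansion \(\psi:L\to K\), such that
\[\int\phi(h_L)\,d\sigma>\int\phi(h_K)\,d\sigma.\]
\end{lemma}

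\begin{proof}
For \(0<\epsilon\le1\) and \(1\le\tau\le3/2\), let \(L_\epsilon\) have vertices \(\pm(1,0),\pm(1/2,\epsilon)\), and let \(K_\epsilon\) have the six vertices \((\pm1,0),(\pm1/2,\pm2\tau\epsilon/3)\). Then \(h_{L_\epsilon}(\epsilon s,1)=\epsilon H(s)\) and \(h_{K_\epsilon}(\epsilon s,1)=\epsilon H_\tau(s)\), where
\[H(s)=\max\Big(|s|,1+\frac s2\Big),\qquad H_\tau(s)=\max\Big(|s|,\frac{2\tau}3+\frac{|s|}2\Big).\]
These functions agree for \(|s|\ge2\), and both are at least \(2/3\). For \(r\ge2/3\), the intervals \(\{H\le r\}\) and \(\{H_1\le r\}\) have lengths \(\min(2r,3r-2)\) and \(\min(2r,\frac43(3r-2))\). The second length is never smaller, and it is strictly larger for \(2/3<r<2\). Since \(\phi'>0\),
\[I_\tau=\int_{-2}^2\big(\phi(H(s))-\phi(H_\tau(s))\big)\,ds\]
is positive at \(\tau=1\). By continuity, fix \(\tau>1\) with \(I_\tau>0\).

Parametrize a half-circle by \((\epsilon s,1)/\sqrt{1+\epsilon^2s^2}\). As \(\epsilon\to0\),
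\begin{equation}\label{gain}
\int\big(\phi(h_{L_\epsilon})-\phi(h_{K_\epsilon})\big)\,d\sigma=\frac{\epsilon^{m+1}}\pi\int_{-2}^2\frac{\phi(H(s))-\phi(H_\tau(s))}{(1+\epsilon^2s^2)^{1+m/2}}\,ds=\Big(\frac{I_\tau}\pi+o(1)\Big)\epsilon^{m+1}.
\end{equation}

The vertical chord of \(L_\epsilon\) above \(x\) has its midpoint at height \(\epsilon w(x)\), where \(w\) is odd and \(w(x)=\frac23\min(x,1-x)\) on \([0,1]\). The chord of \(K_\epsilon\) above \(x\) is centered at height \(0\) and is \(\tau\) times as long. Thus the odd map
\[\psi(x,y)=A\big(x,\tau(y-\epsilon w(x))\big),\qquad A^2=1+\frac{\tau^2\epsilon^2}{\tau^2-1},\]
sends \(L_\epsilon\) onto \(AK_\epsilon\). Write \(\Delta\) for the difference between two points. Since \(w\) is \(1\)-Lipschitz and \((a+b)^2\le\tau^2a^2+\frac{\tau^2}{\tau^2-1}b^2\),
\[(\Delta x)^2+(\Delta y)^2\le A^2(\Delta x)^2+\tau^2(\Delta y-\epsilon\Delta w)^2\le|\Delta\psi|^2.\]
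So \(\psi\) is an expansion.

On the unit circle, \(h_{K_\epsilon}\) lies between a positive constant multiple of \(\epsilon\) and a constant. As \(A=1+O(\epsilon^2)\),
\[\int\big(\phi(Ah_{K_\epsilon})-\phi(h_{K_\epsilon})\big)\,d\sigma=(\phi(A)-\phi(1))\int h_{K_\epsilon}^m\,d\sigma=O(\epsilon^2+\epsilon^{m+2}).\]
Because \(m<1\), this is of smaller order than (\ref{gain}). Hence \(L=L_\epsilon\) and \(K=AK_\epsilon\) have the required property when \(\epsilon\) is small.
\end{proof}

\end{document}
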